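# Certified Robust Principal Component Analysis: Confidence Intervals for the Low-Rank Component and the Price of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal methods for robust principal component analysis (RPCA) cover noisy entries on average, so their intervals do not shrink. We construct polynomial-time confidence intervals for each entry of the low-rank component itself. They have finite-sample coverage for every matrix of rank at most $r$, every observation pattern and all independent symmetric noise, with at most $s$ outliers per row and column. We also determine the optimal length. For incoherent $d\times d$ matrices with $\nu=d^\gamma$ observations per row, where $1/\gamma$ is not an integer and the rank and outlier fraction are not too large, it is of order
$$\sqrt{\frac r\nu}+\frac s\nu\,r^{\,1+\lfloor 1/\gamma\rfloor/2}.$$
Thus the price of outliers rises in steps of $\sqrt r$ as sampling becomes sparser. With polylogarithmically many observations per row, a vanishing fraction of outliers can force a polynomially large error at a given entry, although intervals with average coverage still shrink.

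## 1 Introduction

RPCA models a partially observed matrix as $Y=X+S+E$, where $X$ has low rank, $S$ is sparse and $E$ is noise. Point estimation of $X$ has been studied extensively (Candès et al., 2011; Klopp et al., 2017; Chen et al., 2021). The guarantees rest on assumptions about the unknown matrix and the sampling mechanism, so they do not tell a user how far a recovered entry can be trusted.

Yuan, Wang, Kong and Peng (2026) asked for distribution-free confidence intervals for the low-rank component. In our notation, their conformal intervals cover $X_{ij}+E_{ij}$ on average over the missing positions. Their guarantee has two unknown error terms, caused by estimated sampling probabilities and undetected outliers. They point out that entrywise inference for RPCA is undeveloped, and they list conditional coverage as an open direction.

This paper gives intervals for $X_{ij}$ itself, valid at each position and conditionally on the observation pattern. It also shows that outliers affect entrywise and average coverage very differently.

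### 1.1 Related work

*Model-based* entrywise inference for matrix completion was developed by Chen et al. (2019), Xia and Yuan (2021), Farias et al. (2022) and Huang and Gu (2026). Coverage in these works requires incoherence, sufficient signal, random sampling and light tails, and gross outliers are excluded. Chen et al. (2021) bound the entrywise error of RPCA when outliers have random locations and signs. Carpentier et al. (2018) study honest Frobenius balls for bounded matrices under bounded noise. Closest to our coverage requirement is Zhu (2019), who treats one missing entry of a bounded one-factor matrix under Gaussian noise, uniformly over the factor strength.

*Distribution-free* prediction of missing entries was studied by Gui et al. (2023) and extended to RPCA by Yuan et al. (2026). Wang (2026) analyzes the effect of trimming on conformal coverage. These methods target an observable value rather than the latent signal.

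Several of our tools have antecedents. Lemma 3 is a capped, two-sided variant of Forster's (2002) scaling, which Diakonikolas et al. (2021) used in robust regression. Giving up a few rows and columns to avoid incoherence follows Kelner et al. (2023), and spectral reweighting of observations follows Cheng and Ge (2018). We use sign symmetry as in Csáji et al. (2015), and we add a worst-case bias to a standard error in the spirit of Armstrong and Kolesár (2018). The lower bound uses DeVore's (2007) polynomial vectors and the usual total variation argument for contamination (Chen, Gao and Ren, 2018).

### 1.2 Our contributions

- **Coverage of the latent matrix.** We give finite-sample intervals with average, simultaneous and entrywise coverage (Theorems 1–3). Validity needs no incoherence, signal strength, moment condition or sampling model.
- **The optimal entrywise length.** Theorems 4 and 5 give matching bounds, without logarithmic gaps. For a suitable score function, the stochastic term has the Cramér–Rao constant. To our knowledge, the stepwise dependence on the sampling rate is new, even for point estimation.
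- **A separation between average and entrywise coverage.** Average coverage has no such steps. Under very sparse sampling its intervals shrink while the minimax error at one entry grows polynomially in $d$.

Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses limitations. The appendices contain the pilot estimator and all proofs.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, nuclear, largest-entry and largest-row norms. The Euclidean norm is $|\cdot|$, the entrywise product is $\circ$, and $J$ is the all-ones matrix. A *line* is a row or a column. Scalar functions and inequalities act entrywise.

## 2 Certified RPCA

### 2.1 Problem setup

We observe $Y_{ij}=X_{ij}+S_{ij}+E_{ij}$ for $(i,j)\in\Omega\subseteq[d_1]\times[d_2]$. Put $d=\max(d_1,d_2)\ge3$.

**Assumption 1.** The matrix $X$ is fixed and has rank at most $r$. Given $\Omega$, the pairs $(E_{ij},S_{ij})$ are independent, and each $E_{ij}$ is symmetric about zero.

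The laws may vary across entries and depend on $X$ and $\Omega$, and $S_{ij}$ may depend on $E_{ij}$. Outliers with independent random signs can be counted as noise.

Let $\mathcal K$ be the event that $S$ has at most $s$ nonzero observed entries in every line. The bounds $r$ and $s$ are inputs. An interval $\widehat C(i,j)$ is **honest** if, for every $\Omega$ and every model satisfying Assumption 1,
$$\mathbb P\{X_{ij}\notin\widehat C(i,j),\ \mathcal K\mid\Omega\}\le\alpha .$$

Fix an odd function $\psi$ with $|\psi|\le1$, $0<\psi'\le1$ and $\psi'$ 1-Lipschitz, such as $\tanh$. Fix also $0<\delta<\alpha/4$.

### 2.2 Average coverage via a spectral certificate

Let $\Lambda\subseteq\Omega$ be nonempty and chosen independently of the data values. Let $Z$ be its indicator matrix and $n$ the largest line sum of $Z$. For an estimate $\widehat X$ with residual $R=Y-\widehat X$, put
$$F=Z\circ\psi(R),\qquad H=Z\circ\psi'(R),\qquad \underline H=Z\circ\min_{|t|\le1}\psi'(R+t),$$
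$$\lambda=3\sqrt n+13\sqrt{\log(d/\delta)}+2s,\qquad \zeta^2=2n\{(r+1)\log(n+1)+\log(4d/\delta)\}.$$
Define
$$\eta(\widehat X)=\frac1{\sqrt{d_1d_2}}\inf\Big\{c(\lambda+\|F\|)+\|\Xi-J\|:\ c\ge0,\ 0\le\Xi\le c\underline H\Big\}.\tag{1}$$
This is a semidefinite program, and any feasible value may replace the infimum. It is small when the residual scores have small spectral norm and the moderate residuals are well spread.

Let $\pi=|\Omega^c|/(d_1d_2)$ and take $\Lambda=\Omega$. If $\pi>0$ and $8r\eta\le\alpha\pi$, report
$$\widehat X_{ij}\pm2\eta\sqrt{r/(\alpha\pi)}.\tag{2}$$
Otherwise report $\mathbb R$.

### 2.3 Entrywise coverage via a two-stage procedure

Suppose $\widehat X$ has rank exactly $r$. Write $\widehat X=U\Sigma V^\top$ with $\Sigma$ diagonal and $U^\top U=V^\top V=dI$. Denote the rows of $U,V$ by $u_i,v_j$, and set
$$T=\{AV^\top+UB^\top:A\in\mathbb R^{d_1\times r},\,B\in\mathbb R^{d_2\times r}\},\qquad P=\frac1n\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},$$
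$$\varepsilon=\max\Big\{\eta,\ \frac{\zeta+2s}n,\ \frac{\|FV\|_{2,\infty}}n,\ \frac{\|F^\top U\|_{2,\infty}}n\Big\}.$$
For $M\ge10$ and an integer $L\ge1$, put $\Gamma=M^{6L+6}$. We call $\widehat X$ **certified** if the following conditions hold. Each can be checked from the data.

- **(C1)** All $|u_i|$, all $|v_j|$ and $\|\Sigma^{-1}\|$ are at most $M$.
- **(C2)** $\langle\underline H\circ Q,Q\rangle\ge n\|Q\|_F^2/(Md)$ for all $Q\in T$.
- **(C3)** $\|P^L\|_\infty\le M^L/d$.
- **(C4)** $\Gamma^2\varepsilon\le1$.

Under (C2), each matrix $W$ determines a unique $\mathcal N(W)\in T$ such that
$$\langle H\circ\mathcal N(W),Q\rangle=\langle W,Q\rangle\qquad(Q\in T).$$

**Algorithm 1 (Certified RPCA).** *Inputs:* the data, $r,s,\alpha,\delta,M,L$ and a position $(i,j)$.

1. Put each observed entry in a training set independently with probability $1/\log d$. Let $\Lambda$ be the remaining entries.
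2. Compute a pilot $\widehat X$ from the training set by any method. If it is not certified on $\Lambda$, return $\mathbb R$.
3. Compute $\widetilde X=\widehat X+\mathcal N(F)$, $w=\mathcal N(e_ie_j^\top)$ and $\widehat\sigma=\|F\circ w\|_F$.
4. Let $\widehat b$ be the largest sum of $|w_{kl}|$ over a subset of $\Lambda$ with at most $s$ entries per line.
5. With $z$ the standard normal quantile of order $1-(\alpha-4\delta)/2$, return
$$\widehat C(i,j)=\widetilde X_{ij}\pm\Big[z\widehat\sigma+3\widehat b+(1+z)\Gamma^3\Big(\varepsilon^2+\frac{\sqrt s+\delta^{-2}}n\Big)\Big].\tag{3}$$

Step 4 is a bipartite $b$-matching problem, so the algorithm runs in polynomial time given the pilot.

## 3 Theoretical results

### 3.1 Finite-sample coverage

**Theorem 1.** Under Assumption 1, the following holds on $\mathcal K$, outside an event of probability $\delta$. For every $\widehat X$ of rank at most $r$ and every $t>0$,
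$$\frac{\#\{(i,j):|X_{ij}-\widehat X_{ij}|>t\}}{d_1d_2}\le4r\eta+\frac{2r\eta^2}{t^2}.$$
In particular, (2) covers at least a fraction $1-\alpha$ of the unobserved entries of $X$.

**Theorem 2.** Under Assumption 1, on $\mathcal K$ and outside an event of probability $2\delta$, every certified $\widehat X$ satisfies $\|\widehat X-X\|_\infty\le\Gamma\varepsilon$.

In these two theorems, $\widehat X$ may depend on all the data.

**Theorem 3.** The interval of Algorithm 1 is honest for every pilot and every choice of $M$ and $L$.

### 3.2 Length of the intervals

From here on $d_1=d_2=d\to\infty$, and $\nu=dp$. The further assumptions below affect only length.

**Proposition 1.** Let entries be observed independently with probabilities in $[p,C_0p]$, where $\nu\ge\log d$. Let the noise be independent of $\Omega$, with $\mathbb P(|E_{ij}|\le C_0)\ge1/C_0$, and let $\delta\ge1/d$. On $\mathcal K$, outside an event of probability $o(1)$,
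$$\eta(\widehat X)\le C\big(\nu^{-1/2}+s/\nu+\|\widehat X-X\|_\infty\big)$$
for all $\widehat X$ with $\|\widehat X-X\|_\infty\le1$. Here $C$ depends only on $C_0$ and $\psi$.

Take $\widehat X$ to minimize $\eta$, up to a factor two, over matrices of rank at most $r$. We do not claim that this choice is efficiently computable. For fixed $\alpha$ and $\pi$ bounded below, (2) then has length
$$O\big(\sqrt{r/\nu}+\sqrt r\,s/\nu\big)\tag{4}$$
whenever $r(\nu^{-1/2}+s/\nu)\to0$. This holds for every $X$ of rank at most $r$, including coherent matrices and matrices of smaller rank.

**Assumption 2 (Regular instances).** Fix $\gamma\in(0,1)$, let $\ell=\lfloor1/\gamma\rfloor$, and put $\bar m=\mu r\log d$.

1. Entries are observed independently with probability $p$, and $\nu=d^\gamma$.
2. The noise is i.i.d. from a fixed symmetric law and is independent of $\Omega$.
3. $X$ has rank $r$, with nonzero singular values in $[d/\bar m,\,d\bar m]$. Its row and column spaces have leverage scores at most $\mu r/d$.
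4. $\mu r\le d^c$ and $s\le\nu\bar m^{-1/c}$, for a sufficiently small $c=c(\gamma)>0$.

Let $T^*$ be the space $T$ formed from $X$, and let $\mathcal P_{T^*}$ be the orthogonal projection onto it. Put
$$\sigma_{ij}^2=\frac{\mathbb E\psi(E_{11})^2}{\{\mathbb E\psi'(E_{11})\}^2}\cdot\frac{\|\mathcal P_{T^*}(e_ie_j^\top)\|_F^2}{p}=O\Big(\frac{\mu r}\nu\Big).$$

**Theorem 4.** Under Assumption 2, run Algorithm 1 with the polynomial-time pilot of Appendix A, $\delta=1/\log d$, $M=\bar m^2$ and $L=\lceil3/\gamma\rceil$. On $\mathcal K$, outside an event of probability $o(1)$, every interval (3) has half-length at most
$$(z_{1-\alpha/2}+o(1))\,\sigma_{ij}+o(\nu^{-1/2})+C\,\frac s\nu\,(\mu r)^{1+\ell/2}.$$
Here $C$ depends only on $\gamma$, $\psi$ and the noise law.

If $\psi$ is proportional to the score of the noise density, the first factor in $\sigma_{ij}^2$ is the inverse Fisher information. Then $\sigma_{ij}^2$ is the Cramér–Rao bound. For Gaussian noise, $\psi(x)=\tanh(x/h)$ comes arbitrarily close as $h$ increases.

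### 3.3 Lower bounds

**Theorem 5.** Let entries be observed independently with probability $p$, and let the noise be standard Gaussian. Fix a position $(i,j)$ and $\alpha\le1/4$. In (a) and (b), suppose that $\nu=d^\gamma$, $1/\gamma$ is not an integer, $r\ge8$, and part 4 of Assumption 2 holds with $\mu=2$. Put
$$\mathcal R=\sqrt{r/\nu}+(s/\nu)\,r^{1+\ell/2}.$$
There is $c'=c'(\gamma)>0$ such that the following hold for large $d$.

**(a)** There is a regular $X$ with $\mu=2$ at which every honest interval has length at least $c'\mathcal R$ with probability at least $1/3$, even when $S=0$.

**(b)** Every estimator of $X_{ij}$ errs by at least $c'\mathcal R$ with probability at least $1/3$ in some model satisfying Assumption 1, with $\mathbb P(\mathcal K)\to1$. The matrix in this model does not depend on $\Omega$. It has rank $r$, incoherence $\mu\le3$ and condition number at most 2.

**(c)** If instead $\nu=\log^{10}d$, $r=\lceil\log^4d\rceil$ and $s=\lceil\log^2d\rceil$, then (b) holds with error $d^{1/10-o(1)}$.

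Theorems 3, 4 and 5(a) show that $\mathcal R$ is the minimax length of honest intervals over regular instances with fixed $\mu\ge2$. In the setting of (c), the average-coverage length (4) tends to zero.

**Remark 1.** The steps have a simple source. Moving $X_{ij}$ by $\tau$ need only move the other entries of row $i$ by about $\tau/\sqrt r$. The observed changes can be cancelled by adjusting their columns, which moves other entries by about $\tau/r$. This continues for $\ell$ rounds before the neighborhood fills the matrix. The last round can be confined to a fraction $1/r$ of each line. Outliers hide what remains as soon as $\nu\tau r^{-1-\ell/2}\lesssim s$.

## 4 Discussions

A rank bound, symmetric noise and an outlier budget suffice for finite-sample inference on the low-rank component. Theorem 5(a) shows that the budget must be paid for even on clean data. Short entrywise intervals also require the correct rank, as Zhu (2019) showed in the Gaussian case. Indeed, one spare unit of rank permits any value at an unobserved position. Average coverage does not have this restriction.

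The results have limits. The factor $\Gamma$ is very conservative, so Algorithm 1 is not yet a practical method at moderate dimensions. Theorem 4 covers polynomial sampling rates and small polynomial ranks, and we have not determined the rate when $1/\gamma$ is an integer. Finally, the outliers in Theorem 5 depend on the observation pattern. The estimation rate may be smaller when they must be chosen before it.

## Appendix A. The pilot estimator

Let $\mathcal L(X')$ be the sum of Huber losses of $Y-X'$ over the training set, with threshold $4\bar m^4$. Let $\gamma_2(X')=\min_{X'=AB^\top}\|A\|_{2,\infty}\|B\|_{2,\infty}$, and let $\mathcal B\subset\mathbb R^r$ be the ball of radius $\bar m^2$.

**Algorithm 2.**

1. Minimize $\mathcal L(X')+\lambda'\|X'\|_*$ subject to $\gamma_2(X')\le\bar m^2$, where $\lambda'=\bar m^5(\sqrt\nu+s)$.
2. Multiply the top $r$ right singular vectors of the solution by $\sqrt d$. Project the rows onto $\mathcal B$ to obtain $V$.
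3. Minimize $\mathcal L(UV^\top)$ alternately in $U$ and $V$, with rows in $\mathcal B$, for $\lceil3/\gamma\rceil+1$ updates. Return $\widehat X=UV^\top$.

Each minimization is convex.

**Lemma 1.** Under Assumption 2, on $\mathcal K$ and outside an event of probability $o(1)$,
$$\|\widehat X-X\|_\infty\le\bar m^{C(\gamma)}(\nu^{-1/2}+s/\nu).$$

The proof is in Section B.6.

## Appendix B. Proofs

Until Section B.7 we work on $\mathcal K$. Let $O$ indicate the outliers in $\Lambda$, and put
$$D=X-\widehat X,\quad F^\circ=Z\circ\psi(E),\quad H^\circ=Z\circ\psi'(E),\quad F^*=Z\circ\psi(E+S),\quad G=F-F^*.$$
Thus $G=Z\circ\{\psi(R)-\psi(R-D)\}$ and $|F^*-F^\circ|\le2O$. We often use that a matrix with absolute line sums at most $t$ has spectral norm at most $t$.

We also use two bounds from Bandeira and van Handel (2016, Section 3).

- **(N1)** A matrix with entries in $[-1,1]$, at most $n$ nonzeros per line, fixed magnitudes and independent uniform signs has expected norm at most $3\sqrt n+12\sqrt{\log d}$ (their Theorem 3.1 and Corollary 3.2).
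- **(N2)** If $dp\ge\log d$, a matrix with independent centered entries, bounded by 1 and of variance $O(p)$, has norm $O(\sqrt{dp})$ with probability $1-o(1)$.

### B.1 Two auxiliary lemmas

Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Lemma 2.** Each of the following fails with probability at most $\delta$.

(i) $\|F^\circ\|\le\lambda-2s$, and hence $\|F^*\|\le\lambda$.

(ii) $|\sum_jF^\circ_{ij}\operatorname{clip}(h_j)|\le\zeta$ for every $i$ and every $h$ in the row space of $X$, and likewise for columns.

*Proof.* Condition on $|E|$. The norm $\|F^\circ\|$ is a convex 1-Lipschitz function of the signs. It therefore exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10). Together with (N1), this gives (i).

For (ii), $\operatorname{clip}(x)$ is the average of $2\cdot\mathbf 1\{x>t\}-1$ over $t\in[-1,1]$. The sets $\{j:h_j>t\}$ have VC dimension at most $r+1$, so they induce at most $(n+1)^{r+1}$ patterns on the observed entries of a line. Hoeffding's inequality bounds the failure probability by $4d(n+1)^{r+1}e^{-\zeta^2/(2n)}=\delta$. ∎

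The next lemma replaces incoherence. Put $N=\sqrt{d_1d_2}$.

**Lemma 3.** For any matrix $D$ there are $\omega_i,\omega_j'\in(0,1]$ such that $W_{ij}=\omega_i\omega'_jD_{ij}$ satisfies
$$\|W\|_\infty\le1,\qquad\|W\circ W\|_*\le\|W\|_*.$$
Moreover, the fraction of rows with $\omega_i<1$ and the fraction of columns with $\omega'_j<1$ are each at most $\|W\|_*/N$.

*Proof.* Maximize
$$\frac1{d_1}\sum_i\log\omega_i+\frac1{d_2}\sum_j\log\omega'_j-\frac{\|W\|_*}N.$$
A maximizer exists because the objective tends to $-\infty$ as any weight tends to zero. At the maximizer, use the SVD to write $W_{ij}=f_i^\top g_j$ with $\sum_i|f_i|^2=\sum_j|g_j|^2=\|W\|_*$.

The nuclear norm is at most half the sum of the squared Frobenius norms of the two factors in any factorization. Multiplying $\omega_i$ by $t$ therefore changes the objective by at least
$$\frac{\log t}{d_1}-\frac{(t^2-1)|f_i|^2}{2N}.$$
This must be nonpositive for every feasible $t$. Differentiating at $t=1$ gives $|f_i|^2\le N/d_1$, with equality if $\omega_i<1$. Similarly $|g_j|^2\le N/d_2$, with equality if $\omega_j'<1$. The entry bound and the two counts follow.

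Finally, $W_{ij}^2=(f_i\otimes f_i)^\top(g_j\otimes g_j)$, so
$$\|W\circ W\|_*\le\Big(\sum_i|f_i|^4\sum_j|g_j|^4\Big)^{1/2}\le\|W\|_*.\qquad∎$$

### B.2 Proof of Theorem 1

Assume Lemma 2(i), and apply Lemma 3 to $D$. The entry $G_{ij}$ is zero or has the sign of $D_{ij}$, and
$$|G_{ij}|\ge\underline H_{ij}\min(|D_{ij}|,1)\ge\underline H_{ij}|W_{ij}|.$$
For every feasible pair in (1), it follows that
$$c(\lambda+\|F\|)\|W\|_*\ge c\langle G,W\rangle\ge\langle\Xi,W\circ W\rangle\ge\|W\|_F^2-\|\Xi-J\|\,\|W\|_*.$$
Hence $\|W\|_F^2\le\eta N\|W\|_*$. Since $W$ has rank at most $2r$, we get $\|W\|_F\le\sqrt{2r}\,\eta N$ and $\|W\|_*\le2r\eta N$.

Let $I_1$ and $I_2$ be the rows and columns of weight one. Then
$$|I_1^c|\le2r\eta d_1,\qquad|I_2^c|\le2r\eta d_2,\qquad\|D_{I_1I_2}\|_F\le\sqrt{2r}\,\eta N.\tag{5}$$
Markov's inequality on $I_1\times I_2$ proves the stated bound. For the interval (2), that bound is at most $\alpha\pi$. ∎

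### B.3 Proof of Theorem 2

We first record a consequence of (C3). For a nonnegative vector $x$ indexed by the lines,
$$x\le M^5(t+Px),\quad\sum_kx_k\le M^3td\qquad\Longrightarrow\qquad\max_kx_k\le\Gamma t/M^2.\tag{6}$$
Indeed, $P$ has row sums at most one, so $L$ iterations give $x\le2M^{5L}t+M^{5L}P^Lx\le M^{6L+4}t$.

Assume both events of Lemma 2. Note that (C1) implies $r\le M^2$.

*Step 1: a factorization of $X$.* By (5), (C1) and (C4), the submatrices $U_{I_1}$ and $V_{I_2}$ have Gram matrices at least $dI/2$. Their pseudoinverses $U^+,V^+$ thus have norm at most $\sqrt{2/d}$.

Put $\Theta=U^+X_{I_1I_2}V^{+\top}$. Then $\|\Theta-\Sigma\|\le3M\varepsilon$, so $\Theta$ is invertible and $\|\Sigma\Theta^{-1}\|\le2$. Therefore $X$ has rank exactly $r$. Substituting any rank factorization of $X$ verifies the identity
$$X=X_{\cdot I_2}V^{+\top}\Theta^{-1}U^+X_{I_1\cdot}.$$
Define
$$A=D_{\cdot I_2}V^{+\top},\qquad B^\top=\Sigma\Theta^{-1}\{U^+D_{I_1\cdot}-(\Theta-\Sigma)V^\top\}.$$
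The identity becomes $X=(U\Sigma+A)(V+B\Sigma^{-1})^\top$, that is,
$$D=AV^\top+UB^\top+A\Sigma^{-1}B^\top.$$
On the columns $I_2$, the expression in braces is $U^+D_{I_1I_2}$ times an orthogonal projection. Hence (5) gives $\|A_{I_1}\|_F\le2M\varepsilon\sqrt d$ and $\|B_{I_2}\|_F\le4M\varepsilon\sqrt d$.

Let $a_i,b_j$ be the rows of $A,B$. Put $x_i=\min(|a_i|,1)$ for rows and $x_j=\min(|b_j|,1)$ for columns. Then
$$\sum_kx_k\le(6M+4M^2)\varepsilon d\le M^3\varepsilon d.$$

*Step 2: each line is controlled by its neighbors.* Fix $i$ with $a_i\ne0$. Put $e=a_i/|a_i|$ and
$$\tilde v_j=v_j+\Sigma^{-1}b_j,\qquad f_j=\operatorname{clip}(e^\top\tilde v_j/M),\qquad g_j=e^\top v_j/M.$$
Then $|g_j|\le1$ and $|f_j-g_j|\le2x_j$. The vector $(e^\top\tilde v_j)_j$ lies in the row space of $X$. Lemma 2(ii) and the definition of $\varepsilon$ give
$$\sum_jG_{ij}f_j\le\Big|\sum_jF_{ij}g_j\Big|+2n(Px)_i+\zeta+2s\le2n\varepsilon+2n(Px)_i.$$

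For a lower bound, write $D_{ij}=a_i^\top\tilde v_j+u_i^\top b_j$ and put
$$G'_j=Z_{ij}\{\psi(R_{ij})-\psi(R_{ij}-a_i^\top\tilde v_j)\}.$$
Then $|G_{ij}-G'_j|\le Z_{ij}\min(2,M|b_j|)\le MZ_{ij}x_j$. By monotonicity of $\psi$,
$$G'_jf_j\ge\underline H_{ij}\min(|a_i^\top\tilde v_j|,1)|f_j|\ge x_i\underline H_{ij}f_j^2\ge x_i\underline H_{ij}g_j^2-4Z_{ij}x_j.$$
Condition (C2) with $Q=e_i(Ve)^\top$ gives $\sum_j\underline H_{ij}g_j^2\ge n/M^3$. Combining the upper and lower bounds,
$$x_i\le M^3\{2\varepsilon+(M+6)(Px)_i\}\le M^5\{\varepsilon+(Px)_i\}.$$
The same argument applies to columns.

*Step 3: conclusion.* Put $\rho=\Gamma\varepsilon\le1/\Gamma$. By (6), $x\le\rho/M^2<1$, so all $|a_i|$ and $|b_j|$ are at most $\rho/M^2$. Therefore
$$\|D\|_\infty\le\rho,\qquad D=D_T+D_2,\qquad D_T\in T,\qquad\|D_2\|_\infty\le\rho^2/M^3.\tag{7}$$
This proves the theorem. ∎

### B.4 Proof of Theorem 3

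*Step 1: deterministic bounds.* Suppose $\widehat X$ is certified. Write $Q\in T$ as $AV^\top+UB^\top$ with $V^\top B=0$, and let $x$ list the row norms of $A$ and $B$. Define $\|Q\|_T^2=n\|Q\|_F^2/d=n|x|^2$.

Since $|Q_{kl}|\le M(x_k+x_l)$, any $W\ge0$ with line sums at most $tn$ satisfies
$$\langle W\circ Q,Q\rangle\le2M^2t\|Q\|_T^2,\qquad\text{and also}\qquad\|Q\|_\infty\le M\sqrt{2/n}\,\|Q\|_T.\tag{8}$$

Next, if $|W|$ has line sums at most $tn$, then
$$\|\mathcal N(W)\|_\infty\le\Gamma t/5.\tag{9}$$
To prove this, let $Q=\mathcal N(W)$. Testing its defining equation against $Q$ gives $n|x|^2/M\le Mtn\sum_kx_k$. By Cauchy–Schwarz, $\sum_kx_k\le2M^2td$. Testing against $e_k(Va_k)^\top$ gives
$$nx_k^2/M\le x_k\{Mtn+M^2n(Px)_k\},$$
and likewise for columns. Now (6) yields (9).

*Step 2: the stochastic term.* Condition on the split, the training data and $|E|$ on $\Lambda$. Then $T$ and $H^\circ$ are fixed, and the signs of $F^\circ$ are independent and uniform.

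Whenever $H^\circ$ defines a positive definite form on $T$, let $\mathcal N^\circ$ be the corresponding version of $\mathcal N$. Put
$$\Delta=\mathcal N^\circ(F^\circ),\qquad w^{kl}=\mathcal N^\circ(e_ke_l^\top),\qquad\sigma^\circ_{kl}=\|F^\circ\circ w^{kl}\|_F.$$
Each $\Delta_{kl}=\langle w^{kl},F^\circ\rangle$ is a Rademacher sum with standard deviation $\sigma^\circ_{kl}$. By Hoeffding's inequality, outside an event of probability $\delta$,
$$|\Delta_{kl}|\le\sigma^\circ_{kl}\sqrt{2\log(2d^2/\delta)}\quad\text{for all }k,l.\tag{10}$$
Outside an event of probability $\alpha-3\delta$,
$$|\Delta_{ij}|\le z\sigma^\circ_{ij}+2\delta^{-3/2}\|w^{ij}\|_\infty.\tag{11}$$
Indeed, if $\sigma^\circ_{ij}\ge2\|w^{ij}\|_\infty/\delta$, the two-sided Berry–Esseen error is at most $\delta$. Otherwise Chebyshev's inequality bounds the failure probability by $\delta$.

Together with Lemma 2, these events fail with total probability at most $\alpha$. It remains to show that they imply coverage when $\widehat X$ is certified.

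*Step 3: comparison of the two forms.* By (7), $|H-H^\circ|\le\rho Z+O$, whose line sums are at most $2\rho n$. By (8), the two bilinear forms on $T$ differ by at most $4M^2\rho$ in the norm $\|\cdot\|_T$. So (C2) gives $\langle H^\circ\circ Q,Q\rangle\ge\|Q\|_T^2/(2M)$, and Step 2 applies.

Test the defining equations against $w$, $w^{kl}$ and $w-w^{ij}$. With (8), this gives
$$\|w\|_T\le M^2\sqrt{2/n},\qquad\|w^{kl}\|_T\le2M^2\sqrt{2/n},\qquad\|w-w^{ij}\|_T\le8M^3\rho\|w\|_T.$$
Hence $\|w^{kl}\|_\infty\le4M^3/n$ and $\sigma^\circ_{kl}\le4M^3/\sqrt n$. Since $\varepsilon\ge\zeta/n$, (10) yields $\|\Delta\|_\infty\le6M^3\varepsilon\le\rho$.

Also $(F-F^\circ)^2\le\rho^2Z+4O$ entrywise. Using (8) and $n^{-1/2}\le\varepsilon$,
$$|\widehat\sigma-\sigma^\circ_{ij}|\le\frac{16M^6\rho+2M^3(\rho+2\sqrt{s/n})}{\sqrt n}\le\rho^2+\frac{4M^3\sqrt s}n.\tag{12}$$

*Step 4: the remainder.* We have $\mathcal N(H\circ Q)=Q$ for $Q\in T$, and $\mathcal N(H^\circ\circ\Delta)=\mathcal N(F^\circ)$. Therefore $\widetilde X-X=\Delta-D_2+\mathcal N(W)$, where
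$$W=(G-H\circ D)+H\circ D_2+(F^*-F^\circ)+(H^\circ-H)\circ\Delta.$$
Taylor's theorem bounds the first term by $\rho^2Z/2$. Thus $W=W_1+W_2$ with $|W_1|\le2\rho^2Z$ and $|W_2|\le3O$.

Since $\mathcal N$ is self-adjoint, $|\mathcal N(W_2)_{ij}|=|\langle w,W_2\rangle|\le3\widehat b$. Applying (9) to $W_1$ gives
$$|\widetilde X_{ij}-X_{ij}-\Delta_{ij}|\le3\widehat b+\Gamma\rho^2/2.$$
With (11) and (12), this places $X_{ij}$ in (3). ∎

### B.5 Proofs of Proposition 1 and Theorem 4

All statements in this section and the next hold with probability $1-o(1)$.

**Proof of Proposition 1.** Put $\underline H^\circ=Z\circ\min_{|t|\le2}\psi'(E+t)$. Its entries are independent with means of order $p$, and $\underline H\ge\underline H^\circ$ off the outliers.

In (1), take $\Xi_{ij}=(1-O_{ij})\underline H^\circ_{ij}/\mathbb E\underline H^\circ_{ij}$ and $c=C/p$. By (N2), $\|\Xi-J\|\le C(\sqrt\nu+s)/p$ and $\|F^*\|\le C(\sqrt\nu+s)$. Also $n\le C\nu$ and $\|G\|\le n\|D\|_\infty$. Substitution proves the claim. ∎

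**Proof of Theorem 4.** Put $\epsilon_*=\nu^{-1/2}+s/\nu$ and $m=2\sqrt{\mu r}$. The letter $K$ denotes a power of $\bar m$ whose exponent depends only on $\gamma$ and may change between occurrences. Since $\gamma(\ell+1)>1$, we can choose $c$ so that
$$K\sqrt{\epsilon_*}\to0,\qquad K\sqrt d\,\nu^{-(\ell+1)/2}\to0$$
for each of the finitely many $K$ below. In this proof, $p$ and $\nu$ refer to $\Lambda$. This changes them by a factor $1+o(1)$.

*Step 1: the estimated subspaces.* Lemma 1 gives $\|D\|_\infty\le K\epsilon_*$. By Weyl's inequality, $\widehat X$ has rank $r$ and $\|\Sigma^{-1}\|\le2\bar m$.

Let $\Pi$ project onto the column space of $X$. Then $(I-\Pi)U=-(I-\Pi)DV\Sigma^{-1}/d$. By incoherence of $X$, the rows of this matrix have norm at most $K\epsilon_*$. Taking the polar factor of $\Pi U$ gives a basis $U^*$ of the column space with $U^{*\top}U^*=dI$ and $\|U-U^*\|_{2,\infty}\le K\epsilon_*$. Define $V^*$ similarly. All rows of these four matrices have norm at most $m$, so (C1) holds.

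*Step 2: quadratic forms.* Let $W$ be one of $H^\circ$, $F^\circ\circ F^\circ$ and $\underline H^\circ$. Since $\|\mathcal P_{T^*}(e_ke_l^\top)\|_F^2\le2\mu r/d$, the matrix Bernstein inequality (Tropp, 2012) gives
$$|\langle(W-\mathbb EW)\circ Q,Q\rangle|\le K\nu^{-1/2}p\|Q\|_F^2\qquad(Q\in T^*).\tag{13}$$

For $Q=AV^\top+UB^\top\in T$ with $V^\top B=0$, replacing $U,V$ by $U^*,V^*$ changes entry $(k,l)$ by at most $K\epsilon_*(|a_k|+|b_l|)$. Both $W$ and $\mathbb EW$ have line sums at most $2\nu$. Hence (13) holds on $T$ with $\epsilon_*$ in place of $\nu^{-1/2}$.

The matrices $|H-H^\circ|$ and $|F\circ F-F^\circ\circ F^\circ|$ have line sums at most $K\nu\epsilon_*$. Put $\kappa=\mathbb E\psi'(E_{11})$ and $\kappa_2=\mathbb E\psi(E_{11})^2$. By (8), uniformly on $T$,
$$\langle H\circ Q,Q\rangle=(\kappa+O(K\epsilon_*))p\|Q\|_F^2,\qquad\|F\circ Q\|_F^2=(\kappa_2+O(K\epsilon_*))p\|Q\|_F^2.\tag{14}$$
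Condition (C2) follows in the same way from $\underline H\ge\underline H^\circ-O$.

*Step 3: the remaining conditions.* We have $\nu/2\le n\le2\nu$. Write $P=\bar P+P'$, where $\bar P$ replaces $Z$ by $pJ$. Then $\|\bar P\|_\infty\le2/d$, the absolute row sums of $P'$ are at most 3, and $\|P'\|\le C/\sqrt\nu$ by (N2). The identity
$$P^L=(P')^L+\sum_{k<L}(P')^k\bar PP^{L-1-k}$$
gives $\|P^L\|_\infty\le C/d$, which proves (C3).

Hoeffding's inequality bounds the rows of $F^\circ V^*$ and $F^{\circ\top}U^*$ by $K\sqrt\nu$. With Step 1 and Proposition 1, this gives $\varepsilon\le K\epsilon_*$. So (C4) holds, and the last term of (3) is $o(\epsilon_*)$.

*Step 4: the standard error.* By (14), $\kappa pw$ equals $\mathcal P_T(e_ie_j^\top)$ up to relative Frobenius error $K\epsilon_*$. Moreover,
$$\|\mathcal P_T(e_ie_j^\top)\|_F^2=\frac{|u_i|^2+|v_j|^2}d-\frac{|u_i|^2|v_j|^2}{d^2},$$
which differs from its value for $T^*$ by at most $K\epsilon_*/d$. Thus $|\widehat\sigma^2-\sigma_{ij}^2|\le K\epsilon_*/\nu=o(1/\nu)$.

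*Step 5: the outlier term.* It suffices to show that $\|\mathcal N(W)\|_\infty\le Cm^{\ell+2}s/\nu$ whenever $|W|$ has line sums at most $s$.

For a pair $\theta=(A,B)$, put $Q_\theta=AV^\top+UB^\top$. Let $|\theta|_\infty$ be its largest row norm and $|\theta|_2$ its Euclidean norm. For a weight matrix $Y'$, define the linear map
$$\mathcal H_{Y'}\theta=\frac1{\kappa\nu}\big((Y'\circ Q_\theta)V,\ (Y'\circ Q_\theta)^\top U\big),$$
and put $\mathcal D=\mathcal H_{\kappa pJ-H}$.

Let $\mathcal D_1$ be the version of $\mathcal D$ formed from $H^\circ,U^*,V^*$. By (13) and Steps 1–2,
$$\|\mathcal D_1\|_{2\to2}\le K\nu^{-1/2},\qquad\|\mathcal D-\mathcal D_1\|_{\infty\to\infty}\le K\epsilon_*.$$
We also have $\|\mathcal D_1\|_{\infty\to\infty}\le Cm$. To see this, take $Y'=H^\circ$ or $\kappa pJ$. Applying (13) to matrices supported on row $k$ gives $\|\sum_lY'_{kl}v_l^*v_l^{*\top}\|\le C\nu$. By Cauchy–Schwarz,
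$$\Big|\sum_lY'_{kl}v_l^*(a_k^\top v_l^*+u_k^{*\top}b_l)\Big|\le C\nu|a_k|+C\nu m\max_l|b_l|,$$
and columns are treated in the same way.

In the Neumann series, use the $\infty$-norm bound for powers up to $\ell$ and the Euclidean bound afterwards:
$$\|(I-\mathcal D_1)^{-1}\|_{\infty\to\infty}\le\sum_{k\le\ell}(Cm)^k+\sqrt{2d}\sum_{k>\ell}(K\nu^{-1/2})^k\le Cm^\ell.$$
Since $m^\ell K\epsilon_*\to0$, the same bound holds for $(I-\mathcal D)^{-1}$.

Now write $\mathcal N(W)=Q_\theta$ with $V^\top B=0$. Its defining equation is
$$\mathcal H_H\theta=g:=(WV,W^\top U)/(\kappa\nu),\qquad|g|_\infty\le t:=ms/(\kappa\nu).$$
By (14), $|\theta|_2\le2|g|_2\le3t\sqrt d$. Direct computation gives $\mathcal H_{\kappa pJ}\theta=\theta+y$, where $y=(0,VC_1^\top)$ and $C_1=U^\top A/d$. Thus $\|C_1\|\le3t$ and $|y|_\infty\le3mt$.

Since $Q_y=UC_1V^\top$, the block of $\mathcal Dy$ at row $k$ is
$$\frac1{\kappa\nu}\sum_l(\kappa p-H_{kl})v_lv_l^\top C_1^\top u_k.$$
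By (14) its norm is at most $K\epsilon_*t\le t$, and the same holds for columns.

Finally, $(I-\mathcal D)(\theta+y)=g-\mathcal Dy$. As $\ell\ge1$, this gives $|\theta|_\infty\le Cm^\ell t$. Hence $\|Q_\theta\|_\infty\le2m|\theta|_\infty\le Cm^{\ell+2}s/\nu$. ∎

### B.6 Proof of Lemma 1

Keep the notation $K$ and $\epsilon_*$. Now $Z$ and $P$ refer to the training set, which has rate $p'=p/\log d$. Put $\nu'=dp'$. We use only the proofs of (13) and (C3), neither of which involves the pilot.

Let $Z'=Z\circ\mathbf 1\{|E|\le2\bar m^4\}$. Its entries have a common mean of at least $p'/2$.

*The convex step.* The matrix $X$ is feasible. Let $X+D'$ be the solution. By (N2), $\|\nabla\mathcal L(X)\|\le C\bar m^4(\sqrt\nu+s)$. The loss is quadratic along the segment at each uncorrupted entry with $Z'_{ij}=1$. Its Bregman divergence is therefore at least
$$\tfrac14p'\|D'\|_F^2-C(\sqrt\nu+s)\|D'\circ D'\|_*.$$
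The tensor factorization used in Lemma 3 gives $\|D'\circ D'\|_*\le\gamma_2(D')\|D'\|_*\le2\bar m^2\|D'\|_*$. Optimality and decomposability of the nuclear norm now yield
$$\tfrac14p'\|D'\|_F^2\le\tfrac12\lambda'\|D'\|_*+\lambda'(\|X\|_*-\|X+D'\|_*)\le\tfrac32\lambda'\sqrt{2r}\,\|D'\|_F.$$
Thus $\|D'\|_F\le Kd\epsilon_*$.

By Wedin's theorem, there is a factorization $X=\bar U\bar V^\top$, with rows in $\mathcal B$ and $\bar V^\top\bar V=dI$, such that the initial $V$ satisfies $\sum_j|v_j-\bar v_j|\le Kd\epsilon_*$.

*The alternating steps.* Compare the objective for row $i$ with the objective that uses $\bar V$ and no outliers. The latter is $\nu'/4$-strongly convex on $\mathcal B$, by (13) for $Z'$. Its gradient at $\bar u_i$ has norm at most $K\sqrt{\nu'}$, by Hoeffding's inequality. On $\mathcal B$, the two gradients differ by at most $K(s+\sum_jZ_{ij}|v_j-\bar v_j|)$.

First-order optimality therefore shows that the vectors of row errors satisfy $x^{\rm new}\le K(\epsilon_*+Px^{\rm old})$. Column updates obey the same inequality. Since $\|P^L\|_\infty\le C/d$ for $L=\lceil3/\gamma\rceil$, all errors after updates $L$ and $L+1$ are at most $K\epsilon_*$. ∎

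### B.7 Proof of Theorem 5

*Step 1: an incoherent subspace.* Let $q$ be the largest power of two with $2q^2\le r$. Then $q\ge2$ and $r<8q^2$. Choose an additive group $\mathcal G$ of polynomials over $\mathbb F_q$, of degree less than $k$, as follows.

- For (a) and (b), take $k=\ell+5$ and all such polynomials.
- For (c), take $k=\lceil\log d/\log q\rceil$ and a subgroup of size in $(d/2,d]$ containing all polynomials of degree at most one. In this case put $\ell=\lfloor\log d/\log(2\nu)\rfloor-1$.

In both cases $r\le|\mathcal G|\le d$. Give each index $y\in[d]$ a *type* $\phi_y\in\mathcal G$, using the types as evenly as possible. Its *class* is $(\phi_y(0),\phi_y(1))$. Each class contains at most $2d/q^2$ indices. Define vectors in $\mathbb R^d$ by
$$f_y(z)=q^{-1}\#\{x\in\mathbb F_q:\phi_y(x)=\phi_z(x)\},\qquad g_y(z)=\mathbf 1\{y,z\text{ have the same class}\}.$$
Both take values in $[0,1]$ and equal one at $y$. Also $f_y(z)\le k/q$ when the types differ.

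All these vectors lie in the span of at most $2q^2$ characters of $\mathcal G$, evaluated at the types. These characters take values $\pm1$. Add further characters to obtain a space $\mathcal V$ of dimension $r$, and choose a basis $U$ with $U^\top U=dI$. Each type occurs between $d/(2|\mathcal G|)$ and $2d/|\mathcal G|$ times, so $r/2\le|u_y|^2\le2r$.

*Step 2: the observation graph.* View $\Omega$ as a bipartite graph. Grow a breadth-first tree from row $i$ to depth $\ell$. For a large absolute constant $C$, put
$$b=C\{\nu/|\mathcal G|+(2\nu)^{\ell+1}/d+\log d\}.$$
With probability $1-o(1)$, column $j$ is outside the tree, and every vertex has:

- at most $2\nu$ neighbors;
- at most $4\nu/q^2$ neighbors in each class;
- at most $b$ neighbors of each type;
- at most $b$ non-tree edges to vertices of the tree.

The first three properties are Chernoff bounds. The tree then has at most $2(2\nu)^\ell=o(d)$ vertices, which gives the claim about $j$ by symmetry.

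For the last property, let the search query only pairs with an undiscovered endpoint. Every queried pair is a tree edge or a non-edge, and the other pairs remain independent Bernoulli variables. The count is therefore dominated by a binomial with mean at most $(2\nu)^{\ell+1}/d$.

*Step 3: the perturbation.* For a small absolute constant $c_0$, put
$$\tau=c_0(s/\nu)\,q^2(q/k)^\ell.$$
We assign to each vertex $z$ a vector $h_z\in\mathcal V$, indexed by the opposite side. At the root, set $h_i=\tau f_j$. Outside the tree, set $h_z=0$.

Suppose $z$ has depth $a\ge1$ and parent $y$. If $|h_y(z)|>\tau(k/q)^a$, call the edge $yz$ *abandoned* and set $h_z=0$. Otherwise set
$$h_z=-h_y(z)f_y\quad(a<\ell),\qquad h_z=-h_y(z)g_y\quad(a=\ell).$$
All entries of these vectors are at most $\tau$ in absolute value. At depth $a<\ell$, each vector is a multiple of a single $f_y$, with coefficient at most $\tau(k/q)^a$ in absolute value. Hence the abandoned children of any vertex all have one type.

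For row $y$ and column $z$, put $Q_{yz}=h_y(z)+h_z(y)$. Then $Q_{ij}=\tau$, and $Q$ vanishes on every tree edge that is not abandoned.

Fix a vertex. It has at most $2b+1$ edges that are abandoned or are non-tree edges into the tree. On these, $|Q|\le2\tau$. Its edges to vertices outside the tree contribute only if it has depth $\ell$. Their total is then at most $\tau(k/q)^\ell\cdot4\nu/q^2=4c_0s$. Thus, over the observed entries of any line,
$$\sum\min(|Q_{yz}|,1)\le(2b+1)\min(2\tau,1)+4c_0s\le s/12.\tag{15}$$
For (c), the last inequality holds because $b=O(\log d)=o(s)$. For (a) and (b), it holds because $\gamma\ell<1$ and $r\le d^c$ give $bq^{\ell+2}/\nu\le2C$.

Write $Q=A_\Omega U^\top+UB_\Omega^\top$ and $\theta_\Omega=(A_\Omega,B_\Omega)$. All rows of $\theta_\Omega$ have norm at most $\tau$. Set $\theta_\Omega=0$ if the event of Step 2 fails.

*Step 4: hiding the perturbation.* Suppose $s\ge3\log d$. Let $X,X'$ be matrices for which $\min(|X-X'|,1)$ sums to at most $s/6$ over the observed entries of each line.

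Couple $X+E$ and $X'+E'$ maximally, independently at each entry, with both noises standard Gaussian. Put $S=X+E-X'-E'$. Then $(X',E',S)$ has independent pairs and produces exactly the data $X+E$. The expected number of outliers in a line is at most $s/6$. By Chernoff's bound, $\mathbb P(\mathcal K^c)\le2d\,2^{-s}=o(1)$.

For $\theta=(A,B)$ and $\sigma>0$, define the matrix of rank at most $r$
$$X_\theta=(\sigma U+A)(U+B/\sigma)^\top.$$

*Step 5: proof of (a).* Take $\sigma=1$, so that $X_0=UU^\top$ is regular with $\mu=2$. We have $X_{\theta_\Omega}-X_0=Q+A_\Omega B_\Omega^\top$. The last term vanishes at $(i,j)$, and its observed absolute line sums are at most $2\nu\tau^2=o(s)$.

By (15), Step 4 applies for each good $\Omega$. On clean data from $X_0$, an honest interval therefore contains both $(X_0)_{ij}$ and $(X_0)_{ij}+\tau$ with probability at least $1-2\alpha-o(1)$. Here $\tau\ge c'(s/\nu)r^{1+\ell/2}$.

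For the term $\sqrt{r/\nu}$, compare $X_0$ with $X_0+te_i(Uu_j)^\top/|u_j|^2$, without outliers. Their $(i,j)$ entries differ by $t$, and the Kullback–Leibler divergence is at most $t^2\nu/r$. Taking $t=0.1\sqrt{r/\nu}$ makes the total variation distance less than $0.1$. The interval contains both values with probability at least $0.9-2\alpha>1/3$.

The larger of the two bounds proves (a). If $s<3\log d$, the second bound alone suffices.

*Step 6: proof of (b) and (c).* Draw $\theta$ with i.i.d. $N(0,d^2\tau^2)$ coordinates, independently of $\Omega$. Since $|\theta_\Omega|_2\le\tau\sqrt{2d}$, the laws of $(\Omega,\theta)$ and $(\Omega,\theta-\theta_\Omega)$ are $o(1)$ apart in total variation.

Choose $\sigma$ large enough that, outside a set of $\theta$ of probability $o(1)$, the matrix $X_\theta$ has rank $r$, incoherence at most 3 and condition number at most 2, and
$$\|X_\theta-X_{\theta-\theta_\Omega}-Q\|_\infty\le\min(\tau,1)/d$$
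for every good $\Omega$.

Consider two experiments, both with true matrix $X_\theta$. The first has no outliers. In the second, Step 4 makes the data equal to clean data from $X_{\theta-\theta_\Omega}$. The experiments can be coupled so that, with probability $1-o(1)$, their data agree while their targets differ by $(1+o(1))\tau$.

In one of them, any given estimator therefore errs by at least $\tau/3$ with probability at least $1/2-o(1)$. Averaging over $\theta$ produces a fixed matrix with the stated properties. Together with the two-point comparison in Step 5, this proves (b).

For (c), we have $q/k\ge\log d$ for large $d$, and $\ell=(1+o(1))\log d/(10\log\log d)$. Hence $\tau\ge d^{1/10-o(1)}$. ∎
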